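\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{E}}
\newcommand{\disc}{\medskip\noindent\underline{\textit{Discussion}}: }
\newcommand{\pf}[1]{\medskip\noindent\underline{\textbf{#1}}:\\}

\title{Open-Loop Information Fusion with Social Sensors:\\ An Area Law and the Value of Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center pays Bayesian social sensors, who act in sequence and see each other's decisions, in order to learn a binary state from their binary observations. Herding can be prevented by recomputing the incentive after every decision. How much can the fusion center learn if it must post deterministic lists of incentives in advance?

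This paper gives four answers. First, for every informative observation matrix with positive entries, the least Bayes error with $n$ sensors and $r$ lists is $\exp(-\Theta(\sqrt{rn}))$, uniformly in $1\le r\le n$. The other three answers concern symmetric sensors. Second, a single list obeys an \textit{area law}: its region of error exponents has area at most $\kappa n+O(\sqrt n)$ for an explicit constant $\kappa$, and regions of any shape can be built at this rate, up to a boundary cost. Third, the least Bayes error of a single list is $\sqrt n\,e^{-\sqrt{\kappa n}}$ up to constant factors. Fourth, when both error exponents grow in proportion, a fixed number $r$ of lists needs asymptotically a fraction $c_r$ of the sensors needed by one list, where $c_1=1$ and $c_{r+1}=1-e^{-c_r}$.
\end{abstract}

\section{Introduction}

Sensors that learn from the decisions of their predecessors eventually ignore their own bounded observations, and their decisions then carry no information \cite{Ban92,BHW92,SS00}. Bhatt and Krishnamurthy \cite{BK} showed how a fusion center can prevent this. At every public belief there is an interval of incentives for which the next sensor reports its observation. A fusion center that always pays an incentive from this interval learns the state \cite[Theorem~3 and Corollary~4]{BK}.

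\subsection*{Information Fusion without Feedback}
The interval moves with each decision, so this scheme needs feedback at every step. Indeed, feedback is the feature by which \cite{BK} distinguishes controlled fusion from traditional open-loop fusion. A review platform, however, may have to announce its rewards for a whole campaign before the first review arrives. What is the feedback worth?

Suppose that the incentives are listed in advance. The sensors still see the past, but the list does not. Each incentive is then a guess at the current public belief. A good guess buys one observation, and a bad guess wastes one sensor. The list has to guess well along nearly every path that the belief can take. We determine how small the error of the fusion center's final decision can be made in this way, and how much is gained from each opportunity to post a new list.

\subsection*{Related Literature}
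For cooperative sensors, Tay \cite{Tay} shows that feedback does not improve the error exponent in several architectures in which the fusion center remembers all messages. Sub-exponential errors arise in tandems, where memory is limited \cite{TTW}. In our problem the fusion center remembers everything, and feedback nevertheless changes the order of the exponent.

Prices and transfers that depend on the current belief are studied in \cite{BK,BOOV} and, recently, by Brandl, Huang and Jain \cite{BHJ}, who count wrong actions when signals are unbounded. Learning can also be restored without feedback, through random private tastes \cite{GPR} or through agents who reveal their signals at random. For the latter, Peres, R\'acz, Sly and Stuhl \cite{PRSS} find that the optimal error of the $n$th agent has order $1/n$. That criterion differs from ours. We know of no earlier optimal detection rate for incentives fixed in advance.

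The closest mathematics is the controlled diffusion problem of Paterson et al.\ \cite{PPTWZ} and Florescu, Peres and R\'acz \cite{FPR}. There a controller who cannot see a particle orders it to jump if it occupies a named site. On $\mathbb Z$, order $m^3$ commands are needed to move a simple random walk to distance $m$ with constant probability. We take from these works the idea of controlling each move by a quadratic energy. Our walk has an unknown drift, and the relevant events are exponentially rare. We therefore apply the energy to the \textit{logarithm} of the Bayes risk, which leads to a sharp nonlinear inequality (Lemma~\ref{lem:key}). The alternating order in our lists is the classical red--black ordering of relaxation methods \cite{Young}.

\subsection*{Main Results and Organization}
Sec.~\ref{sec:model} formulates the problem. The results fall under three headings.

(1.) \textbf{Order of the Error}: Sec.~\ref{sec:order} shows, for all informative binary sensors with positive observation probabilities, that the optimal error exponent has order $\sqrt{rn}$.

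(2.) \textbf{Area Law for Open-Loop Incentives}: Sec.~\ref{sec:area} treats one list and symmetric sensors. It proves the area law, finds the optimal number of sensors to second order, and finds the Bayes error up to constant factors. It also gives one infinite list whose exponent is asymptotically optimal at every horizon.

(3.) \textbf{Value of Each Revision}: Sec.~\ref{sec:rev} finds the leading constant for symmetric sensors and every fixed number of lists.

Sec.~\ref{sec:num} evaluates the constants. All proofs are in the Appendices.

\section{Social Learning Model and Fusion Center Objective}\label{sec:model}

\subsection{Social Sensor Dynamics}
We use the sensors of \cite{BK}. The state $x\in\{1,2\}$ has a prior $\pi_0$ with positive entries, and $\Prb_x$ denotes probability given the state. Sensor $k$ observes $y_k\in\{1,2\}$, with $\Prb_x(y_k=y)=B_{xy}$. The observations are independent given $x$. The sensor also sees all earlier incentives and decisions, and its own incentive $p_k\in[0,1]$. It forms its Bayesian belief $\eta$ and chooses $a_k\in\{1,2\}$ to maximize the expectation of
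\[
\delta_a p_k-\alpha_a\mathbf 1(a\ne x)-\gamma_a .
\]
Ties go to action $2$.\footnote{This is the convention in the decision regions and in Theorem~3 of \cite{BK}. The model section of \cite{BK} also mentions randomized tie-breaking, which we do not treat.} When $\delta_2>\delta_1$, the sensor chooses $2$ exactly if
\[
p_k\ge\Delta(\eta):=\frac{\alpha_2\eta(1)-\alpha_1\eta(2)+\gamma_2-\gamma_1}{\delta_2-\delta_1}.
\]

\noindent\underline{\textbf{Model Assumptions}}:
\begin{itemize}
\item[(A1)] The entries of $B$ are positive and $\det B>0$.
\item[(A2)] $\delta_2>\delta_1$, $\alpha_1+\alpha_2>0$, and the incentive function $\Delta$ takes values in $[0,1]$.
\end{itemize}
Both are in force throughout. By (A2), $\Delta$ is strictly decreasing in $\eta(2)$, and every cutoff for $\eta(2)$ is induced by some incentive.

Let $L_k$ be the log-likelihood ratio of $a_1,\dots,a_k$ in favor of state $2$, with $L_0=0$. Put
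\[
\lambda_+=\log(B_{22}/B_{12})>0,\qquad \lambda_-=\log(B_{11}/B_{21})>0 .
\]
Choosing $p_k$ amounts to choosing a threshold $\theta_k\in[-\infty,\infty]$ for the sensor's total log-likelihood ratio. The sensor reports $a_k=y_k$ exactly when
\begin{equation}\label{eq:window}
\theta_k-\lambda_+\le L_{k-1}<\theta_k+\lambda_- .
\end{equation}
In that case $L$ increases by $\lambda_+$ or decreases by $\lambda_-$. Otherwise the sensor herds and $L_k=L_{k-1}$. Sensors with infinite thresholds always herd, so we discard them.

\subsection{Fusion Center Objective}
A \textit{list} is a finite deterministic sequence of incentives. A policy with \textit{$r$ lists and $n$ sensors} posts a list, waits for the corresponding decisions, chooses its next list as a function of them, and so on. On every history it uses at most $r$ lists and at most $n$ sensors. It ends with an estimate $\hat x$. Thus $r=1$ is open-loop control, and $r=n$ allows the full feedback of \cite{BK}.

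Our criterion is the accuracy of $\hat x$, rather than the discounted cost of \cite{BK}. Write $\varepsilon_x=\Prb_x(\hat x\ne x)$, and define
\begin{itemize}
\item $P_e(n,r)$, the least value of $\pi_0(1)\varepsilon_1+\pi_0(2)\varepsilon_2$ with $r$ lists and $n$ sensors;
\item $N_r(E_1,E_2)$, the least $n$ for which $r$ lists can achieve $\varepsilon_1\le e^{-E_1}$ and $\varepsilon_2\le e^{-E_2}$.
\end{itemize}
For a single list, let $H$ range over the possible decision histories and put
\begin{equation}\label{eq:risk}
R(X,Y)=\min_{\hat x}\,\bigl(e^X\varepsilon_1+e^Y\varepsilon_2\bigr)=\sum_H\min\{e^X\Prb_1(H),\,e^Y\Prb_2(H)\}.
\end{equation}
The \textit{exponent region} of the list is
\[
\Reg=\{(X,Y)\in[0,\infty)^2:\ R(X,Y)\le1\}.
\]
If $(X,Y)\in\Reg$, the errors $e^{-X},e^{-Y}$ are achievable. Conversely, their achievability implies $R(X,Y)\le2$. The region is a \textit{down-set}: with each point it contains all coordinatewise smaller points of the quadrant. We write $|D|$ for the area of a region $D$.

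\section{Order of the Error Probability}\label{sec:order}
Put $C=-\log\sum_y\sqrt{B_{1y}B_{2y}}$ and $\kappa_+=2(\lambda_++\lambda_-)\log\frac1{B_{12}+B_{21}}$. Both are positive.

\begin{theorem}\label{thm:order}
Under (A1) and (A2), for all $1\le r\le n$,
\[
\min_x\pi_0(x)\,e^{-\sqrt{\kappa_+rn}}\ \le\ P_e(n,r)\ \le\ e^{-\frac C2\sqrt{rn}} .
\]
\end{theorem}

\disc Feedback is not needed for the error to vanish. However, the error decays exponentially in $n$ only if the number of lists is proportional to $n$. The lower bound rests on a locality property. One incentive improves the Bayes risk only for priors in a bounded range of log-odds, and only by a bounded factor. Hence it adds a bounded amount to the area of $\Reg$.

\section{Area Law for Open-Loop Incentives}\label{sec:area}
This section and the next use one further assumption.
\begin{itemize}
\item[(A3)] The sensors are symmetric: $B_{11}=B_{22}=q\in(1/2,1)$.
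\end{itemize}
Define
\begin{equation}\label{eq:const}
\lambda=\log\frac q{1-q},\quad s=\sqrt{q(1-q)},\quad z=\frac{s+\sqrt{s^2+4s}}2,\quad \zeta=\log\frac1z,\quad \kappa=4\lambda\zeta .
\end{equation}
Thus $z\in(0,1)$ solves $z^2=s(1+z)$. The letter $K$ denotes a constant that may change from line to line. It and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$, and on $\pi_0$, $E_0$ or $r$ where these appear.

\subsection{Main Result: Each Sensor Buys Area $\kappa$}
\begin{theorem}\label{thm:area}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Every list of $n$ incentives satisfies $\sqrt{|\Reg|}\le\sqrt{\kappa n}+K$.
\item[(ii)] Let $\Reg$ be the region of any list, possibly the empty one. Let $D\subset[0,M_1]\times[0,M_2]$ be a down-set, and put $M=M_1+M_2+2$. By appending at most
\[
\bigl(|D\setminus\Reg|+M\log M+KM\bigr)/\kappa
\]
incentives, one obtains a list whose region contains $D$.
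\end{itemize}
\end{theorem}

\disc To leading order, area is the only constraint. The shape of the region does not matter, and neither does the way in which the existing part was built.

The lists in (ii) are explicit. Under (A3), $L_k$ lies in $\lambda\mathbb Z$, and each incentive elicits an observation at two adjacent points of this lattice. Split the lattice into pairs, and address the even and odd pairs in alternate rounds. Each pair is switched on and off at rounds computed in advance. When $D$ is a square and the initial list is empty, the range of incentives offered first widens and then narrows.

\subsection{Optimal Number of Sensors and Optimal Error}
The term $M\log M$ in Theorem~\ref{thm:area}(ii) cannot be removed. For rectangles, its coefficient is exact.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A3) and fix $E_0>0$. For $E_1,E_2\ge E_0$ and $M=E_1+E_2+2$,
\begin{equation}\label{eq:N1}
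\kappa\,N_1(E_1,E_2)=E_1E_2+M\log M+O(M).
\end{equation}
Consequently,
\[
P_e(n,1)=\Theta\bigl(\sqrt n\;e^{-\sqrt{\kappa n}}\bigr).
\]
\end{theorem}

\disc With full feedback, the fusion center sees $n$ independent observations, and $O(E_1+E_2)$ sensors suffice. Without feedback, the two exponents \textit{multiply}. The second term of \eqref{eq:N1} reflects the fact that the belief can be left behind at any of order $M$ lattice points. It becomes the leading term in the Neyman--Pearson problem. If one error probability is held fixed in $(0,1)$, the best exponent of the other is asymptotic to $\kappa n/\log n$, whereas Stein's lemma \cite{CT} gives a linear exponent under feedback.

\subsection{Consistency without Feedback}
\begin{corollary}\label{cor:any}
Assume (A1)--(A3). There is one infinite deterministic sequence of incentives such that, for every $n\ge2$, the Bayes error after $n$ sensors is at most
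\[
\exp\bigl(-\sqrt{\kappa n}+Kn^{1/4}\log n\bigr).
\]
Under this sequence, the public belief converges almost surely to the true state.
\end{corollary}

\disc The consistency obtained in \cite[Corollary~4]{BK} therefore survives the removal of all feedback. The optimal open-loop constant $\kappa$ does not require knowledge of the horizon.

\section{Value of Revising the Incentives}\label{sec:rev}
\begin{theorem}\label{thm:rev}
Assume (A1)--(A3). Let $c_1=1$ and $c_{r+1}=1-e^{-c_r}$. For each fixed $r$, all $E_1,E_2\ge1$ and $M=E_1+E_2+2$,
\[
\kappa\,N_r(E_1,E_2)=c_rE_1E_2+O(M\log M).
\]
Consequently, $-\log P_e(n,r)=\sqrt{\kappa n/c_r}+O(\log n)$.
\end{theorem}

\disc When $E_1$ and $E_2$ grow in proportion, the first revision saves a fraction $1/e$ of the sensors, whatever their accuracy. The reason is geometric. The first list fills part of the rectangle $[0,E_1]\times[0,E_2]$. Once the fusion center has seen the decisions, it only has to fill a smaller rectangle, between a point outside the filled part and the corner $(E_1,E_2)$. The best first list stops at a hyperbola, along which all these rectangles have the same area. Since $1/c_{r+1}-1/c_r\to1/2$, we have $c_r\sim2/r$, in agreement with Theorem~\ref{thm:order}.

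\section{Numerical Values}\label{sec:num}
The table evaluates \eqref{eq:const}. Under (A3), $C=-\log(2s)$ is the Chernoff information, so the exponent under full feedback is $Cn+o(n)$ \cite{CT}.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$q$ & $0.6$ & $0.7$ & $0.8$ & $0.9$\\\hline
$\kappa$ & $0.0220$ & $0.196$ & $0.815$ & $2.913$\\\hline
$C$ & $0.0204$ & $0.0872$ & $0.223$ & $0.511$\\\hline
\end{tabular}
\end{center}
Also, $c_2\approx0.632$, $c_3\approx0.469$ and $c_4\approx0.374$. For $q=0.8$ and $n=1000$, the leading term of the exponent is about $28.5$ with one list, $35.9$ with two lists, and $223$ with full feedback.

\section{Conclusion and Future Work}
Theorem~\ref{thm:order} determined the order of the error exponent for every amount of feedback. For symmetric sensors, Theorem~\ref{thm:area} showed that open-loop incentives buy area in the plane of error exponents at the rate $\kappa$. This led to the open-loop Bayes error up to constant factors (Theorem~\ref{thm:exact}) and to the asymptotic value of each revision (Theorem~\ref{thm:rev}).

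The sharp constants use the lattice structure given by (A3). We have not determined them for asymmetric sensors, or when $r$ grows with $n$. Models with more than two states also remain open.

\appendices
\section{Definitions and Preliminaries}

\subsection{Profiles}
Write $\theta^+=\max(\theta,0)$ and $\theta^-=\max(-\theta,0)$. The \textit{profile} of a down-set $D$ is
\[
v(\theta)=\sup\{t\ge0:(\theta^++t,\theta^-+t)\in D\},\qquad \sup\emptyset=0 .
\]
All profiles below are finite and compactly supported. The down-set property gives three facts.
\begin{itemize}
\item The profile is $1$-Lipschitz, and on each half-line it is nonincreasing in $|\theta|$.
\item We have $v(0)^2\le|D|=\int v$, since $(\theta,t)\mapsto(\theta^++t,\theta^-+t)$ preserves area.
\item For every $(X,Y)\in D$ and every $\theta$,
\begin{equation}\label{eq:either}
X\le\theta^++v(\theta)\quad\text{or}\quad Y\le\theta^-+v(\theta).
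\end{equation}
\end{itemize}
Since $R(X+t,Y+t)=e^tR(X,Y)$, the profile of $\Reg$ is $u(\theta)=-\log R(\theta^+,\theta^-)$. Therefore
\begin{equation}\label{eq:Ru}
R(X,Y)=\min(e^X,e^Y)\,e^{-u(X-Y)}\ge\min(e^X,e^Y)\,e^{-\sqrt{|\Reg|}}
\end{equation}
for all real $X,Y$.

We also use translation invariance. By \eqref{eq:window}, subtracting the current value of $L$ from all later thresholds turns a continuation policy into a policy for a fresh problem, and conversely.

\subsection{The Risk as a Potential}
Assume (A3) and fix a list. Call $i\in\mathbb Z$ a \textit{site}, representing $L=i\lambda$. By \eqref{eq:window}, each sensor reports its observation on a \textit{window} $W=\{j,j+1\}$ of sites. Every window is available, through the threshold $(j+\frac12)\lambda$. Define the \textit{mass} $h^k_i$ by
\[
\Prb_1(L_k=i\lambda)=h^k_ie^{-i\lambda/2},\qquad \Prb_2(L_k=i\lambda)=h_i^ke^{i\lambda/2}.
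\]
Let $(Jf)_i=f_{i-1}+f_{i+1}$. Since $qe^{-\lambda/2}=(1-q)e^{\lambda/2}=s$, a sensor removes the mass at each site of its window and sends $s$ times that mass to each neighbor:
\[
h^k=h^{k-1}-(1-sJ)(h^{k-1}\mathbf 1_W).
\]
Put $G_i=e^{-\lambda|i|/2}$ and $U^k=G*h^k$. We have $2s\cosh(\lambda/2)=1$ and $(1-sJ)G=(2q-1)\mathbf 1_{\{0\}}$. It follows that $(1-sJ)U^k=(2q-1)h^k$ and $U^k=U^{k-1}-(2q-1)h^{k-1}\mathbf 1_W$. In particular,
\begin{equation}\label{eq:relax}
U^k=sJU^{k-1}\ \text{ on }W,\qquad U^k=U^{k-1}\ \text{ off }W .
\end{equation}
Moreover, $h^k\le U^k\le U^{k-1}\le1$ and $|\log U^k_{i+1}-\log U^k_i|\le\lambda/2$. Grouping the histories in \eqref{eq:risk} by their final site gives, for a list of length $n$,
\begin{equation}\label{eq:RU}
R(X,Y)=\sum_ih^n_i\min\{e^{X-i\lambda/2},e^{Y+i\lambda/2}\},\qquad U^n_i=e^{-\lambda|i|/2-u(i\lambda)} .
\end{equation}

\subsection{The One-Sensor Inequality}
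Put $\beta=\dfrac{z}{2(2+z)\zeta}$.

\begin{lemma}\label{lem:key}
There is $\tilde\lambda>\lambda$, depending only on $q$, with the following property. Let $g_0,g_1,g_2,g_3$ be real, with $|g_2-g_0|\le\tilde\lambda$ and $|g_1-g_3|\le\tilde\lambda$. Put
\[
g_1^*=\log\bigl(s(e^{g_0}+e^{g_2})\bigr),\qquad g_2^*=\log\bigl(s(e^{g_1}+e^{g_3})\bigr),
\]
and let $\Psi(b,c)=b+c-\beta\bigl[(b-g_0)^2+(c-b)^2+(g_3-c)^2\bigr]$. Then
\[
\Psi(g_1,g_2)-\Psi(g_1^*,g_2^*)\le4\zeta .
\]
\end{lemma}

\begin{proof}
Let $F(A)=\log(s(1+e^A))$. This function is convex, with $F(\zeta)=-\zeta$ and $F'(\zeta)=1/(1+z)$. Put
\[
\tau=\frac1{1+z}-\frac12=\frac{1-z}{2(1+z)}=\frac12\tanh\frac\zeta2,\qquad \chi=\frac{\zeta(1+z)}z,
\]
\[
\xi(A)=F(A)+\zeta-\frac{A-\zeta}2=\log\frac{\cosh(A/2)}{\cosh(\zeta/2)},\qquad b(A)=\xi(A)-\tau(A-\zeta)\ge0 .
\]

\textit{Step 1: reduction to one variable.} Let $A_1=g_2-g_0$, $A_2=g_1-g_3$ and $\sigma=g_0-g_3$. Write $F_i,\xi_i,b_i$ for the values at $A_i$, and use a bar for the average over $i=1,2$. Then
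\[
g_1+g_2-g_1^*-g_2^*=2(\bar A-\bar F).
\]
The sum of squares in $\Psi$ increases by
\[
F_1^2+F_2^2+(F_1-F_2+\sigma)^2-(A_2-\sigma)^2-(A_1+\sigma)^2-(A_1-A_2+\sigma)^2 .
\]
This is a quadratic in $\sigma$, with terms $-2\sigma^2+2\sigma[(F_1-F_2)-2(A_1-A_2)]$. Its maximum is
\[
2\bar F^2-2\bar A^2+2\bigl(F_1-F_2-\tfrac12(A_1-A_2)\bigr)^2=2\bigl[\bar F^2-\bar A^2+(\xi_1-\xi_2)^2\bigr].
\]
Put $t=\bar A-\zeta$ and $f=\bar F+\zeta$, so that $f=t/2+\bar\xi=t/(1+z)+\bar b$. Using $2\beta\zeta=z/(2+z)$, we get
\begin{align*}
\Psi(g_1,g_2)-\Psi(g_1^*,g_2^*)-4\zeta
&\le\frac{4\,(t-(1+z)f)}{2+z}+2\beta\bigl[f^2-t^2+(\xi_1-\xi_2)^2\bigr]\\
&=-4\beta\chi(b_1+b_2)+2\beta\bigl[f^2-t^2+(\xi_1-\xi_2)^2\bigr].
\end{align*}
Now $f^2-t^2=\bar\xi^2+\bar\xi t-\frac34t^2\le\frac43\bar\xi^2\le4\bar\xi^2$, and $4\bar\xi^2+(\xi_1-\xi_2)^2=2(\xi_1^2+\xi_2^2)$. So the last display is at most $4\beta\sum_i(\xi_i^2-\chi b_i)$. It remains to show that
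\begin{equation}\label{eq:one}
\xi(A)^2\le\chi\,b(A)\qquad\text{for }|A|\le\tilde\lambda .
\end{equation}
Since $\xi$ is even and $b(-A)\ge b(A)$ for $A\ge0$, we may assume $A\ge0$.

\textit{Step 2: $0\le A\le\zeta$.} Convexity gives $|\xi(A)|\le\tau(\zeta-A)$. On this interval $\xi''\ge z/(1+z)^2$, so $b(A)\ge z(\zeta-A)^2/(2(1+z)^2)$. Hence
\[
\xi^2\le\frac{(1-z)^2}{2z}\,b\le\chi b,
\]
because $1-z\le\zeta$.

\textit{Step 3: $A>\zeta$.} Regard $b$ as a function of $\xi\ge0$. Then $b(0)=0$ and
\[
\frac{db}{d\xi}=1-\frac{\tanh(\zeta/2)}{\sqrt{1-e^{-2\xi}/\cosh^2(\zeta/2)}} .
\]
The square root is positive and concave in $\xi$, so its reciprocal is convex. Thus $db/d\xi$ is concave and vanishes at $0$. It follows that $b/\xi^2$ is nonincreasing. By continuity, it suffices to prove strict inequality in \eqref{eq:one} at $A=\lambda$.

We have $F(\lambda)=\lambda/2$, so $\xi(\lambda)=3\zeta/2$; in particular $\lambda>\zeta$. Also $\lambda\le2\log(1/s)=4\zeta+2\log(1+z)$. Therefore
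\[
\chi\,b(\lambda)\ge\chi\Bigl[\frac{3\zeta}2-\tau\bigl(3\zeta+2\log(1+z)\bigr)\Bigr]=3\zeta^2-\zeta\,\frac{(1-z)\log(1+z)}z .
\]
Finally, $(1-z)/(1+z)=\tanh(\zeta/2)\le\zeta/2$, and $(1+z)\log(1+z)\le2z\log2$ by convexity on $[0,1]$. Hence
\[
\chi\,b(\lambda)\ge(3-\log2)\zeta^2>\tfrac94\zeta^2=\xi(\lambda)^2 .\qedhere
\]
\end{proof}

\section{Proofs}

\pf{Proof of Theorem~\ref{thm:order}}
\textit{Lower bound.} First consider one list of length $m$, and fix $\theta=X-Y$. If sensor $k$ reports its observation after a history $H$, the term of $H$ in \eqref{eq:risk} splits into two. Their sum is at least $\sum_y\min(B_{1y},B_{2y})=B_{12}+B_{21}$ times the old term. The sum equals the old term unless $L_{k-1}-\lambda_-<\theta<L_{k-1}+\lambda_+$.

By \eqref{eq:window}, sensor $k$ therefore changes $u(\theta)$ only when $|\theta-\theta_k|<\lambda_++\lambda_-$, and it raises $u(\theta)$ by at most $-\log(B_{12}+B_{21})$. Integration gives $|\Reg|\le\kappa_+m$.

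We claim that every policy with $r$ lists and $n$ sensors satisfies
\[
e^X\varepsilon_1+e^Y\varepsilon_2\ge\min(e^X,e^Y)\,e^{-\sqrt{\kappa_+rn}}\qquad\text{for all real }X,Y .
\]
For $r=1$ this follows from \eqref{eq:Ru}. For $r>1$, let the first list have length $m$. After each of its histories $H$, apply the claim for $r-1$ with the weights $e^X\Prb_1(H)$ and $e^Y\Prb_2(H)$. Summing over $H$ gives the lower bound $R(X,Y)e^{-\sqrt{\kappa_+(r-1)(n-m)}}$. Now use \eqref{eq:Ru} and $\sqrt m+\sqrt{(r-1)(n-m)}\le\sqrt{rn}$. Taking $e^X=\pi_0(1)$ and $e^Y=\pi_0(2)$ proves the lower bound.

\textit{Upper bound.} Let $T=\lfloor\sqrt{n/r}\rfloor\ge\frac12\sqrt{n/r}$. Each list consists of $T$ rounds. After exactly $t-1$ reported observations within the list, $L$ has one of $t$ values known when the list is posted. Round $t$ uses these $t$ values as thresholds.

If exactly $t-1$ observations have been reported when round $t$ begins, then at least one more is reported during it. By induction, the list yields at least $T$ observations, using $T(T+1)/2\le n/r$ sensors. Whether a sensor reports depends only on the past. So the first $rT$ reported observations are independent with law $B_{x\cdot}$ given $x$. The Bhattacharyya bound gives an error of at most $e^{-CrT}$. \qed

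\pf{Proof of Theorem~\ref{thm:area}(i)}
By \eqref{eq:relax}, Lemma~\ref{lem:key} applies to each sensor, with $g_0,\dots,g_3$ the values of $\log U$ on its window and the two adjacent sites. Sum the resulting inequalities, and use $U^0=G$ and \eqref{eq:RU}:
\[
\sum_iu(i\lambda)\le4\zeta n+\beta\sum_i\Bigl[\frac{\lambda^2}4-(\log U^n_{i+1}-\log U^n_i)^2\Bigr].
\]
Both sums have finitely many nonzero terms. For $i\ge0$, put $d=u(i\lambda)-u((i+1)\lambda)$. The bracket equals $\lambda d-d^2\le\lambda d$, so these terms sum to at most $\lambda u(0)$. The same bound holds for $i<0$. By the monotonicity of $u$ on each half-line,
\[
|\Reg|\le\lambda u(0)+\lambda\sum_iu(i\lambda)\le\kappa n+(\lambda+2\beta\lambda^2)\,u(0).
\]
Since $u(0)\le\sqrt{|\Reg|}$, the claim holds with $K=\lambda+2\beta\lambda^2$. \qed

\pf{Proof of Theorem~\ref{thm:area}(ii)}
Let $u$ and $v$ be the profiles of $\Reg$ and $D$, and let $U$ be the potential at the end of the given list. At all later times the mass satisfies $h\le U$. Put
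\[
I=\{i:-M_2-2\le i\lambda\le M_1+2\},\qquad \bar h_i=\frac{e^{-\lambda|i|/2-v(i\lambda)}}{2\,\#I}.
\]

\textit{Step 1: it suffices to reach $h_i\le\bar h_i$ for all $i\in I$.} Let $(X,Y)\in D$. At a site $i\in I$, with $\theta=i\lambda$, the probabilities under $\Prb_1$ and $\Prb_2$ are then at most $e^{-\theta^+-v(\theta)}/(2\#I)$ and $e^{-\theta^--v(\theta)}/(2\#I)$. By \eqref{eq:either}, these sites contribute at most $1/2$ in total to $R(X,Y)$.

Sites to the right of $I$ contribute at most $e^X\Prb_1(L>M_1+2)\le e^{-2}$, and likewise on the left. Hence $R(X,Y)\le1$.

\textit{Step 2: the list.} Consider the pairs $Q_m=\{2m,2m+1\}$ that meet $I$. Put $K_1=1+sz/(1-z^2)$. Let $T_m$ be the least integer congruent to $m$ modulo $2$ such that
\[
K_1z^{T_m}\le\min_{i\in Q_m}\bar h_i .
\]
Run rounds $t\in\mathbb Z$ in increasing order. In round $t$, use the window $Q_m$ once for each $m$ such that
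\begin{equation}\label{eq:use}
t\equiv m \pmod 2,\qquad t<T_m,\qquad \max_{i\in Q_m}U_i>sz^t .
\end{equation}
The order within a round is arbitrary. Only finitely many windows are used in total.

\textit{Step 3: an invariant.} We claim that at the start of each round $t\le T_m$, each site of $Q_m$ has mass at most $z^t$ if $t\equiv m$, and at most $sz^{t-1}$ otherwise. This holds for very negative $t$, since $h\le1$. Assume it at round $t$, and let $t<T_m$.
\begin{itemize}
\item Suppose $t\equiv m$. The neighboring pairs are not used. If $Q_m$ is used, each of its sites ends with $s$ times the mass of the other, which is at most $sz^t$. If it is not used, then $h\le U\le sz^t$ on $Q_m$ by \eqref{eq:use}.
\item Suppose $t\not\equiv m$. Each site of $Q_m$ receives at most $sz^t$ from its one outside neighbor. It ends with at most $sz^{t-1}+sz^t=z^{t+1}$.
\end{itemize}
This proves the claim. From round $T_m$ onward, $Q_m$ is not used. Each of its sites receives at most $sz^t$ in the rounds $t=T_m+1,T_m+3,\dots$. Its final mass is thus at most $K_1z^{T_m}$, as Step~1 requires.

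\textit{Step 4: the length.} By \eqref{eq:RU} and the Lipschitz property of profiles, the following holds for every $\theta\in[2m\lambda,(2m+2)\lambda)$. A round $t$ satisfying \eqref{eq:use} has
\[
|\theta|/2+u(\theta)-K\le\zeta t\le|\theta|/2+v(\theta)+\log\#I+K .
\]
Because of the parity condition, $Q_m$ is used at most $[(v-u)^+(\theta)+\log M+K]/(2\zeta)$ times. Average this bound over $\theta$, and sum over the at most $M/(2\lambda)+K$ pairs. Since $\int(v-u)^+=|D\setminus\Reg|$, the total is at most $(|D\setminus\Reg|+M\log M+KM)/\kappa$. \qed

\pf{Proof of Theorem~\ref{thm:exact}}
The upper bound in \eqref{eq:N1} is Theorem~\ref{thm:area}(ii) for the empty list and a rectangle. For the lower bound, take a list of length $n$ and an estimate with $\varepsilon_x\le e^{-E_x}$. We may assume that $M$ is large and that $\kappa n\le2M^2$.

To see the second-order term, we replace the final potential $U^n$ by a function that decays faster away from the final mass.

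\textit{Step 1: a modified potential.} Take $\tilde\lambda$ from Lemma~\ref{lem:key}. Put $\tilde s=1/(2\cosh(\tilde\lambda/2))<s$ and $\tilde G_i=e^{-\tilde\lambda|i|/2}$. On bounded functions, $1-\tilde sJ$ is invertible, and its inverse is convolution with a positive multiple of $\tilde G$. Define
\[
V^k=U^k-U^n\ge0,\qquad w=(2q-1)(1-\tilde sJ)^{-1}h^n>0,\qquad Z^k=V^k+w .
\]
Then $Z^k$ is nonincreasing in $k$, and $Z^n=w$. Also
\[
(1-\tilde sJ)Z^k=(2q-1)h^k+(s-\tilde s)JV^k\ge0 .
\]
So $Z^k$ is a nonnegative combination of translates of $\tilde G$, and
\begin{equation}\label{eq:lip}
|\log Z^k_{i+1}-\log Z^k_i|\le\tilde\lambda/2\qquad(0\le k\le n).
\end{equation}
Sensor $k$ changes $Z$ only on its window. There, \eqref{eq:relax} and $(1-sJ)U^n=(1-\tilde sJ)w$ give
\begin{equation}\label{eq:Z}
Z^k=sJZ^{k-1}-(s-\tilde s)Jw\ \ge\ \tilde sJZ^{k-1}.
\end{equation}

\textit{Step 2: the energy estimate.} Each window has two sites. So among the $\lceil M\rceil$ integers just below $-E_2/\lambda$ there is one, $j_1$, that lies in at most $2n/M=O(M)$ windows of the list. Choose $j_2$ in the same way just above $E_1/\lambda$. Put
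\[
\Phi^k=\sum_{i=j_1}^{j_2}\log Z_i^k-\beta\sum_{i=j_1}^{j_2-1}\bigl(\log Z^k_{i+1}-\log Z^k_i\bigr)^2 .
\]
Let sensor $k$ have the window $\{j,j+1\}$. Write $d_i=\log(Z_i^{k-1}/Z_i^k)$ and $\varrho_i=w_i/Z_i^{k-1}$. By \eqref{eq:lip} and \eqref{eq:Z}, $0\le d_i\le K$, and
\begin{equation}\label{eq:crude}
\Phi^{k-1}-\Phi^k\le K(d_j+d_{j+1}).
\end{equation}
Windows containing $j_1$ or $j_2$ therefore contribute $O(M)$ in total. Windows outside $[j_1,j_2]$ contribute nothing.

Now suppose $j_1<j<j+1<j_2$. By \eqref{eq:lip}, the ratios $\varrho_i$ at adjacent sites differ by a factor of at most $e^{\tilde\lambda}$. So $(Jw/JZ^{k-1})_i\le\min(1,e^{\tilde\lambda}\varrho_i)$. By \eqref{eq:Z}, on the window, $\log Z^k_i$ differs from $\log(sJZ^{k-1})_i$ by at most $K\varrho_i$. Lemma~\ref{lem:key} applies to $\log Z^{k-1}$, and the gradient of $\Psi$ is bounded in the relevant range. Hence
\begin{equation}\label{eq:fine}
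\Phi^{k-1}-\Phi^k\le4\zeta+K(\varrho_j+\varrho_{j+1}).
\end{equation}
Either the right side of \eqref{eq:crude} is at most $4\zeta$, or $d_j+d_{j+1}$ exceeds a positive constant. In the second case use \eqref{eq:fine} and the comparability of $\varrho_j$ and $\varrho_{j+1}$. In both cases,
\[
\Phi^{k-1}-\Phi^k\le4\zeta+K(\varrho_jd_j+\varrho_{j+1}d_{j+1}).
\]
Since $\log y\le y-1$, we have $\varrho_id_i\le w_i/Z^k_i-w_i/Z_i^{k-1}$. For each site these terms telescope to at most $1$. There are $O(M)$ sites in $[j_1,j_2]$, and the squares in $\Phi$ are bounded by \eqref{eq:lip}. Summing over $k$ gives
\begin{equation}\label{eq:sum}
\sum_{i=j_1}^{j_2}\log\frac{Z^0_i}{w_i}\le4\zeta n+O(M).
\end{equation}
Every term on the left is nonnegative.

\textit{Step 3: use of the error constraints.} Choose $K_0>0$ such that $c:=1-e^{-K_0}-e^{-E_0}>0$. Let
\[
I=\{i:-E_2+K_0\le i\lambda\le E_1-K_0\}\subset[j_1,j_2],\qquad \#I=M/\lambda+O(1).
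\]
For $i\in I$ and $\theta=i\lambda$, we have $R(\theta^+,\theta^-)\le e^{\theta^+-E_1}+e^{\theta^--E_2}\le1-c$. By \eqref{eq:RU},
\[
Z_i^0\ge V_i^0\ge c\,e^{-\lambda|i|/2}.
\]
Put $\varphi_i=\min(E_1-i\lambda/2,\,E_2+i\lambda/2)$. Then $\sum_ih_i^ne^{\varphi_i}=R(E_1,E_2)\le2$. Since $|\varphi_i-\varphi_j|\le\lambda|i-j|/2$ and $\tilde\lambda>\lambda$, convolution with $\tilde G$ gives
\[
\sum_iw_ie^{\varphi_i}\le K .
\]
Jensen's inequality now yields $-\sum_{i\in I}\log(w_ie^{\varphi_i})\ge\#I\,\log(\#I/K)$. Finally, $\varphi_i-\lambda|i|/2=\min(E_1-\theta^+,E_2-\theta^-)$ is the profile of the rectangle at $\theta=i\lambda$. Its sum over $I$ is $E_1E_2/\lambda-O(M)$. Together,
\[
\sum_{i\in I}\log\frac{Z_i^0}{w_i}\ge\frac{E_1E_2+M\log M}\lambda-O(M).
\]
With \eqref{eq:sum}, this proves \eqref{eq:N1}.

\textit{Step 4: the Bayes error.} If both errors are at most $e^{-E}$, so is the Bayes error. Conversely, a Bayes error of $e^{-E}$ makes both errors at most $e^{-E}/\min_x\pi_0(x)$. So $E=-\log P_e(n,1)$ satisfies $\kappa n=E^2+2E\log E+O(E)$ for large $n$. This means $E=\sqrt{\kappa n}-\frac12\log n+O(1)$. \qed

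\pf{Proof of Corollary~\ref{cor:any}}
Apply Theorem~\ref{thm:area}(ii) successively to the squares $[0,i^2]^2$, $i=1,2,\dots$. Stage $i$ needs at most $(i^4-(i-1)^4+Ki^2\log(i+1))/\kappa$ sensors. The first $i$ stages therefore need at most $(i^4+Ki^3\log(i+1))/\kappa$.

Given $n$, take the largest $i\ge0$ for which this bound is at most $n$. Then $i^2\ge\sqrt{\kappa n}-Kn^{1/4}\log n$, and the Bayes error is at most $R(0,0)\le e^{-i^2}$.

The public belief $\pi_n$ is a bounded martingale, so it converges almost surely. The Bayes error $\mathbb E\min_x\pi_n(x)$ tends to zero. Hence the limit is a point mass, and as a posterior distribution it is almost surely at the true state. \qed

\pf{Proof of Theorem~\ref{thm:rev}}
For real $X,Y$, let $\nu_r(X,Y)$ be the least number of sensors with which $r$ lists achieve $e^X\varepsilon_1+e^Y\varepsilon_2\le1$. It is zero if $X\le0$ or $Y\le0$. We prove by induction on $r$ that
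\begin{equation}\label{eq:ind}
|\kappa\,\nu_r(X,Y)-c_rX^+Y^+|\le K_rM\log M\qquad\text{whenever }X,Y\le M\text{ and }M\ge2 .
\end{equation}
This suffices, because $\nu_r(E_1-\log2,E_2-\log2)\le N_r(E_1,E_2)\le\nu_r(E_1,E_2)$. The statement about $P_e$ then follows as in Step~4 above.

For $r=1$, \eqref{eq:ind} follows from Theorem~\ref{thm:area}, since $(X,Y)\in\Reg$ implies $|\Reg|\ge XY$. Assume \eqref{eq:ind} for $r$, and let $X,Y>0$. For $t>0$ define the down-set
\[
D_t=\{(X',Y')\in[0,X]\times[0,Y]:(X-X')(Y-Y')>tXY\}.
\]
Its area is $XYf(t)$, where $f(t)=1-t+t\log t$ for $t\le1$ and $f(t)=0$ for $t\ge1$. Differentiation shows that
\begin{equation}\label{eq:min}
\min_{t>0}\,[f(t)+c_rt]=1-e^{-c_r}=c_{r+1},
\end{equation}
with the minimum at $t=e^{-c_r}$.

A first list of length $m$ can end at no more than $2m+1$ sites. Put $\Lambda=\log(2m+1)$. For each possible final site $i$, put
\[
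X_i=-\log\Prb_1(L_m=i\lambda),\qquad Y_i=-\log\Prb_2(L_m=i\lambda).
\]

\textit{Upper bound.} Take $t=e^{-c_r}$. By Theorem~\ref{thm:area}(ii), there is a first list with $D_t\subset\Reg$ and $\kappa m\le XYf(t)+O(M\log M)$. In particular $\Lambda=O(\log M)$.

No point $(X_i,Y_i)$ lies in $D_t$. Otherwise $(X_i+\epsilon,Y_i+\epsilon)\in D_t\subset\Reg$ for small $\epsilon>0$, although site $i$ alone contributes $e^\epsilon$ to $R$ at that point. Hence $(X-X_i)^+(Y-Y_i)^+\le tXY$.

At site $i$, continue with a policy that attains $\nu_r(X-X_i+\Lambda,Y-Y_i+\Lambda)$. Each site then contributes at most $e^{-\Lambda}$ to $e^X\varepsilon_1+e^Y\varepsilon_2$, so the total is at most $1$. By induction, each continuation uses at most $(c_rtXY+O(M\log M))/\kappa$ sensors. Now \eqref{eq:min} gives the upper bound for $r+1$.

\textit{Lower bound.} Consider a policy with $r+1$ lists and $n$ sensors such that $e^X\varepsilon_1+e^Y\varepsilon_2\le1$. We may assume $\kappa n\le M^2$. Let its first list have length $m$.

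All histories $H$ ending at site $i$ have the same likelihood ratio. So $\Prb_1(H)=\omega_He^{-X_i}$ and $\Prb_2(H)=\omega_He^{-Y_i}$, with weights $\omega_H$ that sum to $1$. By averaging, after at least one such history the conditional errors satisfy $e^{X-X_i}\varepsilon_1(H)+e^{Y-Y_i}\varepsilon_2(H)\le1$. Thus $\nu_r(X-X_i,Y-Y_i)\le n-m$ for every $i$.

Define $t>0$ by
\[
c_rtXY=\kappa(n-m)+K_rM\log M .
\]
By \eqref{eq:ind}, no point $(X_i,Y_i)$ lies in $D_t$. Since $D_t$ is a down-set, for each $(X',Y')\in D_t$ and each $i$ we have $X_i>X'$ or $Y_i>Y'$. Every site therefore contributes at most $1$ to $R(X',Y')$, and $R(X',Y')\le e^\Lambda$.

It follows that $\Reg$ contains the part of $D_t-(\Lambda,\Lambda)$ that lies in the quadrant. So $|\Reg|\ge XYf(t)-2M\Lambda$, and Theorem~\ref{thm:area}(i) gives $\kappa m\ge XYf(t)-O(M\log M)$. Adding $\kappa(n-m)$ and using \eqref{eq:min},
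\[
\kappa n\ge XY\,[f(t)+c_rt]-O(M\log M)\ge c_{r+1}XY-O(M\log M).
\]
This completes the induction. \qed

\end{document}
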